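\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\setenumerate{label=(\arabic*),itemsep=1pt}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{alg}{Algorithm}
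\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{A randomized method to approximate eigenpairs of complex tensors\\ in quasilinear average time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A complex tensor of order $d+1\geq 3$ on $\C^n$ defines a system $f$ of $n$ forms of degree $d$ with $N$ coefficients. An h-eigenpair is a solution of $f(v)=\eta^{d-1}v$ with $v\neq0$. We give a randomized algorithm that returns a certified approximate h-eigenpair. If $f$ is uniformly distributed on the unit sphere of the Bombieri--Weyl norm, it performs $O(N\log^{c}N)$ exact arithmetic operations on average, where $c$ is a large absolute constant. The bound is uniform in $n$ and $d$. It improves Breiding's bound $O(n^3+dn^{5/2}N^2)$ for the same problem in the same model.
\end{abstract}

\section{Introduction}
Eigenpairs of tensors were introduced by Lim and Qi \cite{Lim,Qi}. Contracting a tensor in $(\C^n)^{\otimes(d+1)}$ with a vector $X$ in every mode except the first gives a system $f(X)$ of $n$ forms of degree $d$, and an eigenpair is a solution of $f(v)=\lambda v$ with $v\neq 0$. A generic tensor has $(d^n-1)/(d-1)$ eigenvectors up to scaling \cite{CS}, and many questions about them are NP-hard \cite{HL}. Breiding \cite{Breiding} showed that \emph{one} eigenpair can nevertheless be approximated in polynomial time on average. His bound is more than quadratic in the size of the input. We bring it down to the cost of reading the input, up to logarithmic factors.

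\begin{thm}[Informal version of Theorem~\ref{main}]
An eigenpair of a random complex tensor of any dimension and any order at least three can be approximated in average time linear in the input size, up to a polylogarithmic factor.
\end{thm}

Breiding's algorithm is a homotopy method. It extends the work of Armentano, Beltr\'an, B\"urgisser, Cucker and Shub on matrices \cite{ABBCS}, and we know of no later improvement of his bound. The closest related problem is Smale's 17th problem, which asks for a zero of $n$ independent Gaussian forms in $n+1$ variables. It was solved in \cite{BP,BC11,Lairez17}. Lairez \cite{Lairez20} then obtained the average cost $O(n^6d^4N)$, where $N$ is the input size of that problem; see \cite{BCL} for structured systems. His bound is $N^{1+o(1)}$ when $n$ and $d$ both tend to infinity, but it is of order $N^3$ for quadrics. It also does not cover eigenpairs, whose equations have a different distribution.

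We use the definitions of \cite{Breiding}. Let $n,d\geq2$, let $\cH$ be the space of complex forms of degree $d$ in $n$ variables, and put
\[
N=\dim_\C\cH^n=n\tbinom{n+d-1}{d}.
\]
For $f\in\cH^n$ let $\cF_f(X,Y)=f(X)-Y^{d-1}X$, where $Y$ is one more variable. An \emph{h-eigenpair} of $f$ is a zero $\zeta\neq[0:1]$ of $\cF_f$ in $\mathbb P(\C^n\times\C)$. A point $y_0$ is an \emph{approximate eigenpair} if, for some h-eigenpair $\zeta$, the iterates $y_i$ of the projective Newton method for $\cF_f$ satisfy $d_{\mathbb P}(y_i,\zeta)\leq 2^{1-2^i}d_{\mathbb P}(y_0,\zeta)$ for all $i$. As in \cite{Breiding}, inputs have Bombieri--Weyl norm one. Exact arithmetic operations, comparisons, square roots and Gaussian draws have unit cost.

\begin{thm}\label{main}
There are an absolute constant $c$ and a randomized algorithm with the following properties for all $n,d\geq2$. Its input is a system in $\cH^n$ of norm one, and whatever it returns is an approximate eigenpair of this system. If the input is uniformly distributed on the unit sphere of $\cH^n$, the algorithm halts almost surely and its average number of operations is $O(N\log^cN)$, with an absolute implied constant.
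\end{thm}

\begin{rem}
For tensors of order three the bound of \cite[Theorem 1.2]{Breiding} is $O(n^{17/2})$, and Theorem~\ref{main} gives $O(n^3\log^cn)$. Our constants are very large, so the result is a theoretical one. We make no claim about finite precision, or about real or symmetric random tensors.
\end{rem}

The algorithm has two phases. A \emph{descent} with $O(\log n)$ steps finds a unit vector $x_*$ with $\nm{f(x_*)}\leq \operatorname{polylog}(N)/n$. We then drop one of the eigenvector equations. The other equations define a complex curve through $x_*$, and we perform a \emph{random walk} on small discs in this curve. If the dropped equation had no zero on these discs, the logarithm of its modulus would be a martingale. But the modulus is unusually small at $x_*$ and becomes larger after a short walk, so the walk meets a zero with a fair probability.

Several ingredients come from earlier work. Descent by orthogonal steps is due to Subag \cite{Subag}, and Montanari and Subag \cite{MS23,MS24} applied it to random equations. Our steps are regularized Gauss--Newton steps in the manner of Levenberg and Marquardt. The curve and its vector field are those of the global Newton method of Branin \cite{Branin} and Smale \cite{Smale}. The walk is a holomorphic relative of Muller's walk on spheres \cite{Muller}. Section~\ref{sec:curve} compares an expected volume with the volume around a single solution, an idea of Kac--Rice type that is also used in \cite[Section 4]{MS24}.

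\subsection{Why both phases are needed}
This paragraph is motivation only. One evaluation of $f$ costs about $N$ operations, so we can afford only polylogarithmically many. At a solution the normalized Jacobian has smallest singular value about $n^{-1/2}$, and a path-following step has about this length. Hence we cannot follow a path of constant length. The descent takes long steps at first and shortens them geometrically. It cannot finish the task, because each step gives up one direction and there are no spare variables. The walk uses all the variables, but it is cheap only within distance $\operatorname{polylog}(N)/\sqrt n$ of its starting point. The descent ends where a walk of this length suffices.

\subsection{Organization}
Sections~\ref{sec:prelim} and~\ref{sec:geometry} fix notation and describe the curve. Section~\ref{sec:method} states the algorithms and their properties, and deduces Theorem~\ref{main}. Section~\ref{sec:aux} contains the probabilistic tools, and Section~\ref{sec:analysis} the analysis of the algorithms.

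\section{Preliminaries and Notation}\label{sec:prelim}
Gaussian variables are complex and circularly symmetric, and a standard one has $\E|g|^2=1$. Norms of forms are Bombieri--Weyl norms, and norms of matrices are operator norms. A standard Gaussian $h\in\cH$ has covariance $\E h(x)\overline{h(y)}=\ip xy^d$. Every $f\in\cH^n$ satisfies $\nm{D^jf(x)}\leq d^j\nm f\,\nm x^{d-j}$; see \cite[Chapter 16]{BC}. By Horner's scheme and \cite{BS}, $f$ and $Df$ can be evaluated with $O(N)$ operations and no divisions. Note that $n^3\leq2N$ and $nd\leq N$.

The letters $C,c$ denote positive absolute constants that may change from line to line. In Section~\ref{sec:proofmain} we fix an absolute integer $T\geq7$. Put
\[
A=4T(10T+4),\qquad \ell=\max\{\ell_0,\lceil\log_2N\rceil\},
\]
where the absolute constant $\ell_0$ is chosen last, so large that all estimates below hold. Since $N\geq2^{\min\{d,n-1\}}$, the inequality $n>\ell^A$ implies $d\leq\ell$.

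\begin{lemma}\label{gauss}
Let $g\in\C^m$ and $G\in\C^{m\times m}$ be standard Gaussian.
\begin{enumerate}
\item If $H\succeq0$, then $\Prob\{g^*Hg>2\tr H+2q\nm H\}\leq e^{-q}$.
\item A Gaussian vector in $\C^m$ with any mean and covariance $\succeq\nu I$ has squared norm at most $\nu m/10$ with probability at most $e^{-m}$.
\item For every fixed matrix $H$ we have $\Prob\{\nm{(H+\sigma G)^{-1}}>t\}\leq m^2/(\sigma t)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1) use $\E\exp(g^*Hg/2\nm H)\leq\exp(\tr H/\nm H)$. For (2) multiply the density bound $(\pi\nu)^{-m}$ by the volume of the ball. The event in (3) puts some row within $\sqrt m/t$ of the span of the others. For each row this has probability at most $m/(\sigma t)^2$.
\end{proof}

Let $B$ be a linear map into $\C^n$ from a space of dimension at most $n$. For $s>0$ define
\[
\Delta_s(B)=\det(B^*B+s^2I),\qquad \tau_B(s)=s^2\tr(B^*B+s^2I)^{-1},
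\]
and let $\cN_B(s)\leq 2\tau_B(s)$ be the number of singular values that are at most $s$. Let $B'$ be the restriction of $B$ to a subspace of codimension $j$, and let $\tilde B$ have the same format as $B$. Interlacing and the Lipschitz continuity of singular values give
\begin{equation}\label{restrict}
s^{2j}\leq\frac{\Delta_s(B)}{\Delta_s(B')}\leq(\nm B^2+s^2)^j,\qquad
\Big|\log\frac{\Delta_s(B)}{\Delta_s(\tilde B)}\Big|\leq\frac{n\nm{B-\tilde B}}s .
\end{equation}
Passing from $B$ to $B'$ changes $\cN$ and $\tau$ by at most $j$. We call $B$ \emph{$K$-regular} if
\[
\cN_B(s)\geq c_0s\sqrt n\quad\text{and}\quad\tau_B(s)\leq s\sqrt n/c_0\qquad\text{for all } K/\sqrt n\leq s\leq\sqrt n,
\]
where $c_0$ is the absolute constant supplied by Lemma~\ref{regular}.

We use three standard results.

\emph{Kantorovich's theorem.} Let $G$ be holomorphic with $\nm{DG(z)^{-1}}\leq\kappa$, and let $\nm{D^2G}\leq H$ on the ball of radius $2\kappa\nm{G(z)}$ about $z$. If $4\kappa^2H\nm{G(z)}\leq1$, this ball contains a zero $z^*$ of $G$ with $\nm{DG(z^*)^{-1}}\leq2\kappa$.

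\emph{The projective $\gamma$-theorem} \cite[Theorems 16.1 and 16.38]{BC}. Let $\cF$ consist of $n$ forms of degree $d$ in $n+1$ variables, and let $\cF(\zeta)=0$ with $\nm\cF=\nm\zeta=1$. If $d^2\nm{(D\cF(\zeta)|_{\zeta^\perp})^{-1}}\,d_{\mathbb P}(y,\zeta)\leq c$, then $y$ is an approximate zero of $\cF$ with associated zero $\zeta$.

\emph{Univariate root finding} \cite{Renegar}. If the roots of a polynomial of degree $m$ have modulus at most $R$, then all of them can be approximated within $\varepsilon\leq R/2$ by a number of operations polynomial in $m$ and $\log(R/\varepsilon)$.

\section{Geometry of the eigenpair problem}\label{sec:geometry}
Write $f^\circ$ for the input. We multiply it by the norm of an independent standard Gaussian vector in $\C^N$. The result $f$ is standard Gaussian in $\cH^n$ and has the same eigenvectors.

Fix a unit vector $x_*$. For $z\in x_*^\perp$ and $x=x_*+z$ define
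\[
\lambda(z)=\ip{f(x)}{x_*},\qquad F(z)=f(x)-\lambda(z)x\in x_*^\perp .
\]
The zeros of $F$ are the eigenvectors in this chart. With $P_zy=y-\ip y{x_*}x$ we have
\begin{equation}\label{DF}
DF(z)=P_z\,(Df(x)-\lambda(z)I)|_{x_*^\perp}.
\end{equation}
Assume that $F(0)\neq0$ and that $DF(0)$ is invertible. For our choices of $x_*$ this holds almost surely, by \eqref{smooth} below. Let $\be$ be the unit vector on the line $\C F(0)$ whose first nonzero coordinate is positive. Put
\[
\phi=\ip F\be,\qquad F^\perp=F-\phi\,\be,\qquad \beta=\nm{\adj(DF(0))\be},\qquad \Xi=\beta^{-1}\adj(DF)\,\be .
\]
The curve is $F^\perp=0$, and it contains $0$. The dropped equation is $\phi=0$. The polynomial vector field $\Xi$ satisfies
\begin{equation}\label{field}
\nm{\Xi(0)}=1,\qquad DF^\perp\,\Xi=0,\qquad D\phi\,\Xi=\beta^{-1}\det DF .
\end{equation}
It consists of minors of $DF^\perp$. Since $\be\perp x_*$, we obtain the following fact.

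\begin{lemma}\label{independent}
Given $x_*$ and $\be$, the map $F^\perp$ determines $\Xi$. The projection of $f$ to $\be^\perp$ determines $F^\perp$ and $\lambda$. Moreover $\phi(z)=\ip{f(x)}\be-\lambda(z)\ip z\be$.
\end{lemma}

The flow of $\Xi$ in complex time has the expansion $z+\sum_{k\geq1}a_k(z)t^k$. Its coefficients are polynomial maps, with
\begin{equation}\label{ak}
a_1=\Xi,\qquad k\,a_k=Da_{k-1}\,\Xi .
\end{equation}

\section{The descent-and-walk method}\label{sec:method}
\subsection{The algorithm Descent}
This algorithm is used only when $n>\ell^A$. It depends on a large absolute constant $M$ and a small absolute constant $\theta$, both fixed in Section~\ref{sec:descent}. Put
\[
r_j=M^{-1}(1-\theta/12)^j,\qquad k_j=nr_j^2,
\]
and let $J=O(\log n)$ be the first index with $r_J\leq1/n$. At the points $x_j$ the algorithm makes deliberately noisy \emph{observations}
\begin{equation}\label{obs}
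f(x_j)+r_j^2g_j\qquad\text{and}\qquad d^{-1/2}Df(x_j)+r_jG_j ,
\end{equation}
with independent standard Gaussian $g_j$ and $G_j$. The noise leaves some randomness of $f$ unexposed in every direction, which the analysis of the walk will need. Let $\cT_j$ denote the observations up to time $j$, and let $\hat f_j=\E[f\mid\cT_j]$ and $\hat f_{-1}=0$. For a matrix $B$ write $R_s=B^*(BB^*+s^2I)^{-1}$.

\begin{alg}[Descent]
Let $x_0=u_0=e_1$. For $j=0,\dots,J-1$ do the following.
\begin{enumerate}
\item Observe \eqref{obs}. Put $V_j=\operatorname{span}(u_0,\dots,u_j)$ and
\[
m_j=\hat f_{j-1}(x_j),\qquad y_j=\hat f_j(x_j)-m_j,\qquad B_j=d^{-1/2}D\hat f_j(x_j)|_{V_j^\perp}.
\]
If $j=0$, put $u_1=e_2$ and go to (4).
\item Let $\theta_j=\theta$ if $k_j\geq\ell^4$ and $\theta_j=0$ otherwise. With $B=B_j$ put
\[
s_j=\frac{k_j}{M\sqrt n},\qquad S_j=\frac{M\max\{k_j,\ell^4\}}{\sqrt n},\qquad w=-\theta_jR_{s_j}m_j-R_{S_j}y_j .
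\]
If $\nm w>r_j$, replace $w$ by $0$.
\item Among the normalized columns of $(B_j^*B_j+\ell^6n^{-1}I)^{-1}$, in an orthonormal basis of $V_j^\perp$, choose $b$ with $\nm{B_jb}$ minimal. Choose $\alpha\in[0,2r_j]$ with $\nm{w+\alpha b}=r_j$, and put $u_{j+1}=(w+\alpha b)/r_j$.
\item Let $x_{j+1}$ be $x_j+d^{-1/2}r_ju_{j+1}$, normalized to length one.
\end{enumerate}
Observe \eqref{obs} at $x_J$, and return $x_*=x_J$.
\end{alg}

\begin{prop}\label{descent}
Let $n>\ell^A$. Descent uses $O(\ell^4N)$ operations. With probability at least $1-e^{-\ell^2}$ its output satisfies $\nm{f(x_*)}\leq\ell^7/(3n)$.
\end{prop}

\subsection{The algorithm Walk}
The parameters are a point $x_*$, a radius $\rho$ and an integer $L\geq\ell^2$. Put
\[
p=L^5,\qquad\delta=\rho/L,\qquad\Gamma(z)=\max_{1\leq k\leq p}(\nm{a_k(z)}/\delta)^{1/k}.
\]

\begin{alg}[Walk]
Let $z_0=0$. For $i=0,1,\dots$ do the following.
\begin{enumerate}
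\item Stop if $\nm{z_i}>\rho$, if $\delta\Gamma(z_i)\notin[2^{-L^4},2^L]$, or if $i=L^{22}$.
\item Choose $h_i\in\delta\, 2^{\mathbb Z}$ with $1/32<h_i\Gamma(z_i)\leq1/16$. Put
\[
\psi_i(t)=z_i+\sum_{k=1}^pa_k(z_i)(h_it)^k,\qquad \phi_i=\phi\circ\psi_i .
\]
\item Add $8^{-p}t^{p+1}$ to the Taylor polynomial of degree $p$ of $\phi_i$. If all coefficients have modulus at most $2^L$, approximate all roots within $2^{-p}$. For each approximation $t$, report $\psi_i(t)$ as a \emph{candidate}.
\item Put $z_{i+1}=\psi_i(\zeta_i)$, with $\zeta_i$ uniform on the unit circle.
\end{enumerate}
\end{alg}

The vertices $z_i$ and the discs $\psi_i$ depend only on $F^\perp$, $\be$ and the $\zeta_i$. We call a run \emph{degenerate} if one of the following happens.
\begin{enumerate}[label=(D\arabic*)]
\item It reaches $\nm{z_i}>\rho$, and $|\phi|\leq3|\phi(0)|$ at all its vertices.
\item Some vertex has $|\phi(z_i)|<2^{-L}$, or some $\phi_i$ has a zero $t$ with $|t|\leq2$ and $|\phi_i'(t)|<2^{-L}$.
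\end{enumerate}

\begin{dfn}
The pair $(\rho,L)$ is \emph{admissible} for $f$ and $x_*$ if the following hold.
\begin{enumerate}[label=(A\arabic*)]
\item $2^{-L}\leq\rho\leq2^L$, $\nm f\leq2^L$, and $\nm{F(z)}\leq2^L$ for $\nm z\leq4\rho$.
\item $\nm{\adj DF(z)}\leq2^L\beta$ whenever $\nm z\leq3\rho$ and $\nm{F^\perp(z)}\leq2^{-L}$.
\item With $f$ and $x_*$ fixed, a run is degenerate with probability at most $2L^{-2}$.
\item $\nm{f^\circ(x)}\geq2^{-nL}$ for all unit vectors $x$.
\end{enumerate}
A candidate is \emph{good} if it lies within $2^{-p/4}$ of a zero $z^*$ of $F$ with $\nm{z^*}\leq2\rho$ and $\nm{DF(z^*)^{-1}}\leq2^{3L^4}$.
\end{dfn}

\begin{thm}[Analysis of Walk]\label{walk}
Walk uses $NL^{O(1)}$ operations and reports $L^{O(1)}$ candidates. If $(\rho,L)$ is admissible, it reports a good candidate with probability at least $1/(7L)$.
\end{thm}

\subsection{The algorithm Certify}
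Write $\cF=\cF_{f^\circ}$, so that $\nm\cF^2=1+n/d$. Let $c_*$ be a small absolute constant.

\begin{alg}[Certify]
The input is a candidate $z$. Any division by zero leads to rejection.
\begin{enumerate}
\item Apply $\lceil\log_2N\rceil+3$ Newton steps for $F$ to $z$. Put $x=x_*+z$ and $\lambda^\circ=\ip{f^\circ(x)}{x_*}$.
\item Truncate the binary expansion of $1/(d-1)$ after $Np$ digits, obtaining $a$. Compute $\xi=(\lambda^\circ)^a$ by repeated principal square roots.
\item Put $y=(x,\xi)/\nm{(x,\xi)}$ and $\kappa=\nm\cF\,\nm{(D\cF(y)|_{y^\perp})^{-1}}_{\mathrm{Frob}}$. Accept $y$ if its first $n$ coordinates have norm at least $1/2$ and $d^3\kappa^2\nm{\cF(y)}\leq c_*\nm\cF$.
\end{enumerate}
\end{alg}

\begin{prop}\label{certify}
Certify uses $O(Np)$ operations, and every accepted point is an approximate eigenpair of $f^\circ$. If $(\rho,L)$ is admissible, every good candidate leads to acceptance.
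\end{prop}

\subsection{The complete algorithm}\label{sec:proofmain}
A \emph{level} with parameters $(x_*,\rho,L)$ consists of $L^2$ independent runs of Walk, followed by Certify on all candidates.

\begin{alg}[Eigenpair]
Form $f$ from $f^\circ$. Run the following levels, and return the first accepted point.
\begin{enumerate}
\item If $n>\ell^A$, compute $x_*$ by Descent. For $K=2^i\ell^{A/4}\leq n^{1/4}$, $i=0,1,\dots$, run the \emph{local level} with $\rho=K/\sqrt n$ and $L=K^3$.
\item For $q=\ell^2,\ell^2+1,\dots$ run the \emph{global level} with $x_*=e_1$, $\rho^2=(1+1/d)^q-1$ and $L=nq^2$.
\end{enumerate}
\end{alg}

\begin{prop}\label{levels}
Over $f$ and the noise of Descent, the probability that a level is not admissible is at most $2K^{6-T}$ for the local level $K$, and at most $2^{-q/5}$ for the global level $q$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{main}]
Correctness is part of Proposition~\ref{certify}. By that proposition and Theorem~\ref{walk}, a level costs at most $NL^{c_1}$ operations, where the absolute integer $c_1$ does not depend on $T$. We choose $T=8c_1+7$.

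An admissible level fails with probability at most $e^{-L/7}$. Imagine that all levels are run. Then the local level $K$ fails with probability at most $3K^{6-T}$, and the global level $q$ with probability at most $2^{-q/6}$. The algorithm reaches a level only if the preceding one fails, so it halts almost surely. The global levels after the first have total expected cost at most
\[
\sum_{q>\ell^2}2^{-(q-1)/6}N(nq^2)^{c_1}=O(N),
\]
because $n\leq2^\ell$. If $n\leq\ell^A$, the first global level costs at most $N\ell^{(A+4)c_1}$, and we are done.

Let $n>\ell^A$. Descent and the first local level cost $N\ell^{O(1)}$. The other local levels have expected cost at most $\sum_K3(K/2)^{6-T}NK^{3c_1}=O(N)$. The last local level has $K>n^{1/4}/2$. Hence the first global level, which costs at most $Nn^{2c_1}$, is reached with probability $O(n^{(6-T)/4})=O(n^{-2c_1})$. The total is $N\ell^{O(1)}$.
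\end{proof}

\section{Auxiliary results}\label{sec:aux}
Throughout this section $n>\ell^A$, and hence $d\leq\ell$.

\subsection{Determinants of shifted Gaussian matrices}
\begin{lemma}\label{det}
Let $X=G+H$, where $G\in\C^{n\times(n-1)}$ is standard Gaussian and $H$ is fixed with $\nm H\leq a$. For $0<s\leq\sqrt n$,
\[
\big(\E\,\Delta_s(X)^2\big)^{1/2}\leq n!\,(en)^{1+a^2}e^{2s\sqrt n},\qquad
\E\,\Delta_s(X)^{-1}\leq\frac{Cn^2}{n!}\,e^{s^2-2s\sqrt n}.
\]
\end{lemma}
\begin{proof}
The determinant $\Delta_s(X)$ is the sum, over all ways of deleting $k\geq0$ columns, of $s^{2k}$ times the Gram determinant of the remaining ones. Such a Gram determinant is a product of squared distances from columns to the span of their predecessors. If the span has codimension $i$, the squared distance has conditional mean $i+\mu$ and variance $i+2\mu$ for some $\mu\leq a^2$. So the Gram determinant has $L^2$-norm at most
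\[
\prod_{i=k+2}^n(i+1+a^2)\leq\frac{n!}{k!}(en)^{1+a^2}.
\]
The first bound follows from $\sum_k(ns^2)^k/k!^2\leq e^{2s\sqrt n}$.

For the second, write $\Delta_s(X)^{-1}=\pi^{1-n}\int e^{-\nm{Xw}^2-s^2\nm w^2}dw$. Since $\E e^{-\nm{Xw}^2}\leq(1+\nm w^2)^{-n}$,
\[
\E\,\Delta_s(X)^{-1}\leq\frac1{(n-2)!}\int_0^\infty\Big(1-\frac1{1+t}\Big)^{n-2}e^{-s^2t}\frac{dt}{(1+t)^2}\leq\frac{e^{s^2-2s\sqrt{n-2}}}{(n-2)!}.
\]
Here we used $(n-2)/(1+t)+s^2(1+t)\geq2s\sqrt{n-2}$.
\end{proof}

\begin{lemma}\label{regular}
Let $G,H,a$ be as above, let $\kappa\in[1/2,2]$, and let $\ell^2(1+a^2)\leq K\leq n/\ell$. With probability at least $1-e^{-cK}$, every restriction of $\kappa G+H$ to a subspace of codimension at most $J$ is $K$-regular.
\end{lemma}
\begin{proof}
Let $X=G+H/\kappa$. By Lemma~\ref{det} and Markov's inequality, with the stated probability
\[
|\log(\Delta_s(X)/n!)-2s\sqrt n|\leq s\sqrt n/10
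\]
for all $s\in2^{\mathbb Z}$ with $K/1000\leq s\sqrt n\leq n/100$. The derivative of $\log\Delta_s$ with respect to $\log s$ is the increasing function $2\tau(s)$. Taking differences gives $s\sqrt n/4\leq\tau(s)\leq4s\sqrt n$ for $K/250\leq s\sqrt n\leq n/400$. Splitting the singular values at $s$ shows
\[
\tau(s/64)\leq\cN(s)+2\tau(s)/64^2 ,
\]
so $\cN(s)\geq s\sqrt n/512$ for $K/2\leq s\sqrt n\leq n/400$. For larger $s$ use the monotonicity of $\cN$ and $\tau\leq n$. Scaling by $\kappa$ and restricting change only the constants, since $J=O(\ell)$ and $K\geq\ell^2$.
\end{proof}

\subsection{The conditional distribution of the system}
The vectors $u_{j+1}$ and $x_{j+1}$ are functions of $\cT_j$. By Bayes' rule, given $\cT_j$, the $n$ components of $f-\hat f_j$ are independent centered Gaussian forms with density proportional to $e^{-Q_j}$, where
\[
Q_j(h)=\nm h^2+\sum_{i\leq j}\Big(\frac{|h(x_i)|^2}{r_i^4}+\frac{\nm{Dh(x_i)}^2}{dr_i^2}\Big).
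\]
This holds in every $\cT_j$-measurable orthonormal basis of the target $\C^n$. We record four consequences.

First, the $x_i$ have deterministic coordinates in the orthonormal frame $u_0,\dots,u_j$. Hence $Q_j$ is deterministic in any orthonormal basis extending this frame.

Second, grade forms by their degree in the variables of $V_j^\perp$. The observations do not involve the terms of degree at least two. These terms remain standard Gaussian and independent of the others, and
\begin{equation}\label{affine}
\hat f_j(x+w)=\hat f_j(x)+D\hat f_j(x)w\qquad(x\in V_j,\ w\perp V_j).
\end{equation}

Third, the laws of $f-\hat f_j$ given $\cT_j$, and of $\hat f_j-\hat f_{j-1}$ given $\cT_{j-1}$, are invariant under the unitary maps that fix $V_j$ pointwise. We use this through the following fact, which is immediate from the covariances.
\begin{itemize}
\item[(I)] Let the law of a centered Gaussian form $h$ be invariant under the unitary maps fixing a subspace $V'$ pointwise, and let $x\in V'$. Then $Dh(x)|_{V'^\perp}$ has i.i.d.\ entries and is independent of $h(x)$.
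\end{itemize}

Fourth, $r_i\geq1/(2n)$ implies $Q_J(h)\leq n^5\nm h^2$. So, given $\cT_J$, we may write
\begin{equation}\label{smooth}
f=f'+n^{-5/2}g\qquad\text{with $g$ standard Gaussian in $\cH^n$ and independent of $f'$.}
\end{equation}
Without any conditioning, \eqref{smooth} holds trivially. This covers the global levels, for every $n$.

\begin{lemma}\label{innovation}
Let $j\geq1$ and condition on $\cT_{j-1}$. Then $y_j$ and $B_j$ are independent. The vectors $y_j$ and $f(x_j)-m_j$ each have i.i.d.\ centered Gaussian entries of variance at most $9r_{j-1}^4$. The matrix $B_j$ is its mean plus a matrix with i.i.d.\ Gaussian entries of variance at least $r_j^2/20$.
\end{lemma}
\begin{proof}
By (I) only the variances need proof. Put $r=r_{j-1}$, and expand a component of $f(x_{j-1}+d^{-1/2}ru_j)$ about $x_{j-1}$. The constant and linear terms were observed with noise of standard deviation $r^2$. The remainder has prior variance $(1+r^2/d)^d-1-r^2\leq r^4$. So the conditional standard deviation is at most $3r^2$. Normalizing the point and taking a conditional expectation only reduce it.

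Let $w\perp V_j$ be a unit vector. The terms of degree at least two in $V_{j-1}^\perp$ contribute variance $1-(1+r^2/d)^{1-d}\geq r^2/4$ to $d^{-1/2}Df_1(x_j)w$. So its conditional variance is some $v\geq r_j^2/4$. Observing it with noise variance $r_j^2$ gives the new conditional mean a variance of at least $v^2/(v+r_j^2)\geq r_j^2/20$.
\end{proof}

\begin{lemma}\label{coupling}
Let $x=\sum_{i\leq j}\gamma_iu_i$ with fixed coefficients. On an extended probability space there is a standard Gaussian map $G:e_1^\perp\to\C^n$ with
\[
D\hat f_j(x)|_{V_j^\perp}=\sqrt d\,\kappa\,G|_{V_j^\perp}.
\]
Here $\kappa$ is deterministic, and $d\kappa^2$ equals $d\nm x^{2(d-1)}$ minus the conditional variance, given $\cT_j$, of an entry of $Df(x)|_{V_j^\perp}$. The same holds for $f$ in place of $\hat f_j$, with $\kappa=\nm x^{d-1}$.
\end{lemma}
\begin{proof}
Write $\hat f_j$ as the sum of the increments $\hat f_i-\hat f_{i-1}$. By \eqref{affine}, the derivative of the $i$th increment along $V_i^\perp$ is the same at $x$ as at $\sum_{i'\leq i}\gamma_{i'}u_{i'}$, and this point is known at time $i-1$. By (I), given the past, this derivative has i.i.d.\ centered Gaussian entries of deterministic variance. Extend it to $e_1^\perp$ by independent columns of the same variance. The resulting matrices are independent, so their sum is Gaussian, and the variances telescope. For $f$ add the increment $f-\hat f_j$.
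\end{proof}

From now on put $V=V_J$ and $W=V^\perp$. Let $\cT$ consist of $\cT_J$ and the exact value $f(x_*)$, and let $\hat f=\E[f\mid\cT]$. Then $\be$ is $\cT$-measurable. The new observation affects only the terms of degree zero in $W$. So the invariance and \eqref{affine} persist, and $D\hat f|_W=D\hat f_J|_W$. The conditional law of a component of $f-\hat f$ has density proportional to $e^{-Q_J}$ on $\{h:h(x_*)=0\}$.

\begin{lemma}\label{variance}
Let $1/n\leq\rho\leq d^{-1/2}$, and let $z\perp x_*$ with $\nm z\leq\rho$. Given $\cT$, each entry of $f(x_*+z)$ has variance between $c\nm z^4/\ell$ and $Cd^2\rho^4$. If $w\in W$ is a unit vector orthogonal to $z$, each entry of $Df(x_*+z)w$ has variance at most $Cd^2\rho^2$, given $\cT_J$ or $\cT$.
\end{lemma}
\begin{proof}
Expand about $x_*$. The entries of $Df(x_*)$ have conditional variance at most $dr_J^2\leq d\rho^2$. The two remainders have prior variances $(1+\nm z^2)^d-1-d\nm z^2$ and $d((1+\nm z^2)^{d-1}-1)$. This gives the upper bounds.

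For the lower bound take $h(X)=\ip X{z/\nm z}^2\ip X{x_*}^{d-2}$. It vanishes at $x_*$, and $\nm h\leq1$. From $\nm{x_i-x_*}\leq Cr_i/\sqrt d$ we get $|h(x_i)|\leq Cr_i^2$ and $\nm{Dh(x_i)}\leq Cr_i$. Hence $Q_J(h)\leq C\ell$. The variance is at least $|h(x_*+z)|^2/Q_J(h)\geq c\nm z^4/\ell$.
\end{proof}

\subsection{The curve near the starting point}\label{sec:curve}
The next proposition holds simultaneously at all points of the curve near $x_*$. It therefore does not depend on how many points the walk visits. Put
\[
s_0=e^{-\ell^2},\qquad\epsilon=s_0^3,\qquad Z_\rho=\{z\in x_*^\perp:\nm z\leq\rho,\ \nm{F^\perp(z)}\leq\epsilon^2\},
\]
and let $P_W$ be the orthogonal projection onto $W$.

\begin{prop}\label{curve}
Let $\ell^3\leq k\leq n^{2/3}$ and $\rho=\sqrt{k/n}$. Each of the following holds with probability $1-O(e^{-\ell^2})$.
\begin{enumerate}
\item All $z\in Z_\rho$ satisfy $\nm{\adj DF(z)}\leq e^{C\ell^2k}\beta$.
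\item Let $a\geq4$ and $\ell^{2a+3}k\leq n$. For every $z\in Z_\rho$, the vector $P_Wz$ is within $\rho\ell^{-a}$ of a member of $\cU$. Here $\cU$ is a certain $\cT$-measurable family of at most $e^{C\ell^3}$ subspaces of $W$ of dimension at most $\ell^{2a+3}k$.
\item Let any $\cT$-measurable family of at most $e^{\ell^2k}$ subspaces of $W$ of dimension at most $k$ be given. For every $z\in Z_\rho$ with $\nm z\geq\rho/2$, the vector $P_Wz$ has distance at least $\rho\ell^{-4}$ from all of them.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Step 1: a net.} Let $\cG$ be the event that
\[
\nm f\leq N,\qquad\max_{\nm x=1}\nm{f(x)}\leq C\sqrt{n\ell},\qquad\nm{f(x_*)}\leq\ell^7/(3n).
\]
It has probability $1-O(e^{-\ell^2})$. This follows from Proposition~\ref{descent}, whose proof does not use the present subsection, and from Lemma~\ref{gauss}(1) applied to $f$ and on a net of the sphere of mesh $1/(dN)$. On $\cG$ the first two derivatives of $f$ and $F$ are bounded by $e^{C\ell}$ for $\nm z\leq d^{-1/2}$. The Schwarz lemma on this ball gives $|\lambda(z)|,|\phi(z)|\leq C\sqrt{d\ell k}$ for $\nm z\leq\rho$.

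Let $\Omega$ be an $\epsilon^2$-net of the triples $\omega=(v,\lambda,t)$ with $v\in V\cap x_*^\perp$, $\nm v\leq\rho$ and $|\lambda|,|t|\leq C\sqrt{d\ell k}$. We take it deterministic in the frame $u_0,\dots,u_J$, with $|\Omega|\leq e^{C\ell^3}$. For $w\in W$ put
\[
\Phi_\omega(w)=f(x_*+v+w)-\lambda(x_*+v+w)-t\be .
\]
On $\cG$, each $z\in Z_\rho$ has an $\omega$ within $\epsilon^2$ of $(z-P_Wz,\lambda(z),\phi(z))$, and then $\nm{\Phi_\omega(P_Wz)}\leq\epsilon/n$. By \eqref{affine},
\[
\E[\Phi_\omega(w)\mid\cT]=b_\omega+B_\omega w,\qquad B_\omega=(D\hat f(x_*+v)-\lambda I)|_W ,
\]
for a $\cT$-measurable vector $b_\omega$.

\emph{Step 2: the matrices $B_\omega$.} By Lemmas~\ref{coupling} and~\ref{variance}, $d^{-1/2}B_\omega$ is a restriction of $\kappa G-d^{-1/2}\lambda I$, where $\kappa^2=1+O(d\rho^2)$. Note that $\kappa^{2n}=e^{O(\ell k)}$ and $|\lambda|^2/d=O(\ell k)$. Put $\Delta_*=d^nn!$. Let $\cG'$ be the $\cT$-measurable event that, for all $\omega\in\Omega$, the matrix $d^{-1/2}B_\omega$ is $\ell^4k$-regular and
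\begin{equation}\label{gprime}
\Delta_\epsilon(B_\omega)\geq e^{-C\ell^2k}\Delta_*,\qquad
\E_{G'}\,\Delta_{s_0}(B_\omega+C_1d\rho\, G')^2\leq e^{C\ell^2k}\Delta_*^2 .
\end{equation}
Here $G'$ is an independent standard Gaussian matrix and $C_1$ is a large absolute constant. The matrix $d^{-1/2}(B_\omega+C_1d\rho G')$ is a restriction of the same type as $d^{-1/2}B_\omega$.

Apply Lemmas~\ref{det} and~\ref{regular} and Markov's inequality to the unrestricted matrices. Their norms are at most $e^{C\ell}$ outside probability $e^{-n}$. By \eqref{restrict}, restricting to $W$ then costs a factor $e^{O(\ell^3)}$ in \eqref{gprime}. A union bound over $\Omega$ gives $\Prob(\cG')\geq1-e^{-\ell^2}$.

\emph{Step 3: one solution forces volume.} Fix $\omega$ and drop the index. Let $m=\dim W$ and $\Delta(w)=\Delta_{s_0}(D\Phi(w)|_{W\cap w^\perp})$. For a $\cT$-measurable set $E\subset\{w\in W:\nm w\leq2\rho\}$ put
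\[
\cI(E)=(\pi\epsilon^2)^{-m}\int_E\big(\Delta(w)+\Delta(w)^2/\Delta_*\big)\,e^{-\nm{\Phi(w)}^2/\epsilon^2}dw .
\]
Suppose that $\cG$ holds, that $\nm{\Phi(w_0)}\leq\epsilon/n$, and that $E$ contains the ball of radius $s_0$ about $w_0$. With $Y=D\Phi(w_0)$ we claim
\begin{equation}\label{lower}
\cI(E)\geq e^{-C\ell}\big(1+\Delta_{s_0}(Y)/\Delta_*\big).
\end{equation}
Consider the Gaussian density $\Delta_{s_0}(Y)(\pi\epsilon^2)^{-m}\exp(-(\nm{Yh}^2+s_0^2\nm h^2)/\epsilon^2)$. It gives mass at least $1/2$ to the set where $\nm{Yh}^2+s_0^2\nm h^2\leq2n\epsilon^2$. On this set $\nm h\leq\sqrt{2n}\,s_0^2$, so the second order remainder of $\Phi$ is at most $\epsilon/n$. Therefore
\[
\nm{\Phi(w_0+h)}^2\leq(\nm{Yh}+2\epsilon/n)^2\leq\nm{Yh}^2+\epsilon^2 .
\]
Moreover $\Delta(w_0+h)\geq e^{-C\ell}\Delta_{s_0}(Y)$ by \eqref{restrict}. Integrating over this set proves \eqref{lower}.

\emph{Step 4: the expected volume.} Condition on $\cT$ and assume $\cG'$. Let $\nu(w)$ be $\epsilon^2$ plus the variance of an entry of $\Phi(w)$. Then
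\[
(\pi\epsilon^2)^{-m}\,\E e^{-\nm{\Phi(w)}^2/\epsilon^2}=(\pi\epsilon^2)^{-m}(\epsilon^2/\nu)^ne^{-\nm{b+Bw}^2/\nu}\leq(\pi\nu)^{-m}e^{-\nm{b+Bw}^2/\nu}.
\]
Apply (I) with $V'=V+\C w$. It shows that $D\Phi(w)|_{W\cap w^\perp}$ is independent of $\Phi(w)$ and is distributed as the restriction of $B+\sigma G'$. By Lemma~\ref{variance}, $\sigma\leq C_1d\rho$. The function $\Delta_{s_0}^2$ is a sum of squared moduli of polynomials in the entries, so its mean at $B+\sigma G'$ increases with $\sigma$. By \eqref{restrict} and \eqref{gprime},
\[
\E[\Delta(w)+\Delta(w)^2/\Delta_*]\leq e^{C\ell^2k}\Delta_* .
\]
Round $\nu(w)$ up to a number $\mu$ of the form $\epsilon^2(1+1/n)^i$. At most $Cn\ell^2$ values occur. Let $\gamma_\mu$ be the Gaussian measure on $W$ with
\[
\text{mean }w_\omega=-(B^*B+\epsilon^2I)^{-1}B^*b\qquad\text{and covariance }\mu(B^*B+\epsilon^2I)^{-1}.
\]
We have $\epsilon^2\nm w^2\leq\mu$. Completing the square gives
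\[
(\pi\nu)^{-m}e^{-\nm{b+Bw}^2/\nu}\leq e^2(\pi\mu)^{-m}e^{-(\nm{b+Bw}^2+\epsilon^2\nm w^2)/\mu}\leq\frac{e^2}{\Delta_\epsilon(B)}\,\frac{d\gamma_\mu}{dw}.
\]
Together with \eqref{gprime} this yields
\begin{equation}\label{upper}
\E[\cI(E)\mid\cT]\leq e^{C\ell^2k}\max_\mu\gamma_\mu(E),
\end{equation}
where $\mu$ ranges over the values that occur on $E$. By Lemma~\ref{variance}, they satisfy $\mu\leq Cd^2\rho^4$. If $\nm{v+w}\geq\rho/4$ on $E$, they also satisfy $\mu\geq c\rho^4/\ell$.

\emph{Step 5: proof of (1).} Take for $E$ the whole ball. Use \eqref{lower}, \eqref{upper}, Markov's inequality and a union bound over $\Omega$. With the required probability, all $z\in Z_\rho$ and their net points satisfy $\Delta_{s_0}(D\Phi_\omega(P_Wz))\leq e^{C\ell^2k}\Delta_*$. By \eqref{DF}, the map $DF(z)$ agrees with $Df(x_*+z)-\lambda(z)I$ on $W\cap\ker D\lambda(z)$. So \eqref{restrict} gives
\begin{equation}\label{transfer}
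\log\Delta_{s_0}(DF(z))=\log\Delta_{s_0}\big((Df(x_*+z)-\lambda(z)I)|_W\big)+O(\ell^3).
\end{equation}
By \eqref{restrict} again, moving to the net point changes the right side by at most $1$. Hence
\[
\nm{\adj DF(z)}^2\leq s_0^{-2}\Delta_{s_0}(DF(z))\leq e^{C\ell^2k}\Delta_* .
\]

It remains to bound $\beta$ from below. By the last assertion of Lemma~\ref{coupling}, the argument of Step~2 gives $\Delta_{s_0}((Df(x_*)-\lambda I)|_W)\geq e^{-C\ell^2k}\Delta_*$ for all $\lambda$ in the net. By \eqref{transfer}, $\Delta_{s_0}(DF(0))\geq e^{-C\ell^2k}\Delta_*$. By \eqref{smooth} and Lemma~\ref{gauss}(3), the least singular value of $DF(0)$ exceeds $s_0\sqrt n$ outside probability $n^8s_0^2$. Then $|\det DF(0)|^2\geq\Delta_{s_0}(DF(0))/e$. Now (1) follows from $\beta\geq|\det DF(0)|/\nm{DF(0)}$.

\emph{Step 6: proof of (2).} Put $q=\ell^{2a+2}k$ and $s=q\sqrt{d/n}$. Let $U_\omega$ be spanned by $w_\omega$ and the right singular vectors of $B_\omega$ with singular value at most $s$. By regularity, $\dim U_\omega\leq Cq$. Let $\cU$ consist of these spaces on $\cG'$, and let it be empty otherwise. On the remaining singular vectors the covariance of $\gamma_\mu$ has norm at most $\mu/s^2$ and trace at most $C\mu q/s^2$. By Lemma~\ref{gauss}(1), outside $\gamma_\mu$-measure $e^{-q}$,
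\[
\dist(w,U_\omega)^2\leq C\mu q/s^2\leq Cd\rho^2k/q\leq\rho^2\ell^{-2a}/4 .
\]
Let $E$ be the part of the ball where $\dist(w,U_\omega)>\rho\ell^{-a}/2$. A point violating (2) forces $\cI(E)\geq e^{-C\ell}$ for some $\omega$, by \eqref{lower}. By \eqref{upper}, on $\cG\cap\cG'$ this has probability at most $e^{C\ell^2k-q}$.

\emph{Step 7: proof of (3).} Put $q=\ell^4k$ and $s=q\sqrt{d/n}$, and let $U$ be in the family. By regularity, the right singular vectors of $B_\omega$ with singular value at most $s$ span a space whose intersection with $U^\perp$ has dimension at least $c_0q-k\geq cq$. The projection of $\gamma_\mu$ to this intersection has covariance at least $\mu/(2s^2)$. Let $\mu\geq c\rho^4/\ell$. By Lemma~\ref{gauss}(2), outside $\gamma_\mu$-measure $e^{-cq}$,
\[
\dist(w,U)^2\geq c\mu q/s^2\geq c\rho^2\ell^{-6}>4\rho^2\ell^{-8}.
\]
Let $E$ be the part of the ball where $\nm{v+w}\geq\rho/4$ and $\dist(w,U)\leq2\rho\ell^{-4}$. As in Step~6, a union bound over $\omega$ and $U$ bounds the probability of a violation on $\cG\cap\cG'$ by $e^{C\ell^2k-cq}$.
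\end{proof}

\section{Complexity analysis}\label{sec:analysis}
\subsection{Analysis of Descent}\label{sec:descent}
\begin{proof}[Proof of Proposition~\ref{descent}]
Each component of $\hat f_j$ is a linear combination of the representers of the $O(\ell n)$ observed functionals. Their Gram matrix consists of derivatives of $\ip xy^d$. So $\hat f_j$ is found by solving a positive definite system of size $O(\ell n)$ with $n$ right-hand sides. A step costs $O(N+\ell^3n^3)$ operations, which gives the cost bound.

By Lemma~\ref{coupling} with $\kappa^2\in[1-r_j^2,1]$ and by Lemma~\ref{regular}, all $B_j$ are $\ell^3$-regular outside probability $e^{-c\ell^3}$. Fix $1\leq j<J$ and drop the index. Put
\[
\Pi_s=I-BR_s=s^2(BB^*+s^2I)^{-1},\qquad m'=(1-\theta_j)m+\theta_j\Pi_sm,\qquad\bar k=\max\{k,\ell^4\}.
\]
We show that the following hold outside probability $O(e^{-\ell^3})$ on the event that $B$ is regular. In this proof the constants $C,c$ do not depend on $M$ or $\theta$.
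\begin{enumerate}[label=(\alph*)]
\item If $k\geq\ell^4$, then $\nm{\Pi_sm}\leq\nm m/2$.
\item $\nm{R_Sy}\leq r/2$ and $\nm{\Pi_Sy}^2\leq CMr^4\bar k$.
\item $|\ip{m'}{\Pi_Sy}|\leq Cr^2\ell^{3/2}\nm{m'}$.
\item $\nm{Bb}\leq C\ell^3/\sqrt n$.
\end{enumerate}

For (a), condition on $\cT_{j-1}$, which determines $m$. Choose a basis of the target whose first vector is parallel to $m$. Let $a$ be the first row of $B$, and let $B'$ consist of the others. Taking a Schur complement gives
\[
\nm{\Pi_sm}^2\leq m^*\Pi_sm=\frac{\nm m^2}{1+a(B'^*B'+s^2I)^{-1}a^*}.
\]
We have $\cN_{B'}(s)\geq\cN_B(s)\geq c_0s\sqrt n=c_0k/M\geq\ell^3$. Given $B'$, the row $a$ is Gaussian with covariance at least $r^2/20$, by Lemma~\ref{innovation}. By Lemma~\ref{gauss}(2), the denominator is at least $cr^2\sqrt n/s=cM$ with the required probability. This is at least $4$ for large $M$.

For (b) and (c), condition also on $B$. Then $y$ is still centered Gaussian, with variance at most $Cr^4$ per entry. We have $\tr R_S^*R_S\leq\tau_B(S)/S^2$ and $\tr\Pi_S^2\leq\tau_B(S)+j+1$, and $\tau_B(S)\leq CM\bar k$. Lemma~\ref{gauss}(1) gives (c), the second part of (b), and $\nm{R_Sy}^2\leq Cr^4n/(M\bar k)\leq Cr^2/M$. We fix $M$ so large that this is at most $r^2/4$.

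For (d), put $s_*=\ell^3/\sqrt n$ and $H=(B^*B+s_*^2I)^{-1}$. Then
\[
\nm{Bb}^2\leq\nm{BH}_{\mathrm{Frob}}^2/\nm H_{\mathrm{Frob}}^2\leq4s_*^2\,\tau_B(s_*)/\cN_B(s_*)\leq Cs_*^2 .
\]

Assume (a)--(d) for all $j$. Put $P_j=r_j^3\sqrt n/(M\theta)$. We prove $\nm{m_j}\leq P_j$ by induction, up to and including the first index with $k_j<\ell^4$. The vector $m_1=\hat f_0(x_1)$ is Gaussian with variance at most $1$ per entry, so $\nm{m_1}\leq2\sqrt n$ outside probability $e^{-n}$. This is at most $P_1$ if $\theta\leq1/(16M^4)$.

Suppose that $k\geq\ell^4$ and $\nm m\leq P$. Then $\nm{\theta R_sm}\leq\theta P/(2s)=r/2$. By (b), the vector $w$ is not replaced by $0$. By \eqref{affine} and homogeneity,
\begin{equation}\label{recursion}
m_{j+1}=(1+r^2/d)^{-d/2}\,(m'+\Pi_Sy+\alpha Bb).
\end{equation}
By (a), $\nm{m'}\leq(1-\theta/2)P$. Since $P=r^2\sqrt k/(M\theta)$, the estimates (b)--(d) give
\[
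\frac{\nm{m_{j+1}}}P\leq\Big((1-\theta/2)^2+CM^3\theta^2+CM\theta\ell^{-1/2}\Big)^{1/2}+\frac{CM\theta}\ell .
\]
We fix $\theta$ small in terms of $M$. For large $\ell$ the right side is at most $1-\theta/4\leq P_{j+1}/P_j$, which completes the induction.

At the first index with $k_j<\ell^4$ we have $\nm{m_j}=O(\ell^6/n)$, where implied constants may now depend on $M$ and $\theta$. From then on $\theta_j=0$, and \eqref{recursion} still holds by (b). It gives
\[
\nm{m_{j+1}}\leq\nm{m_j}+O(r_j^2\ell^2+r_j\ell^3/\sqrt n).
\]
The $r_j$ decrease geometrically from a value below $\ell^2/\sqrt n$, so $\nm{m_J}=O(\ell^6/n)$. Finally, $\nm{f(x_*)-m_J}=O(n^{-3/2})$ outside probability $e^{-n}$, by Lemma~\ref{innovation}. The exceptional probabilities add up to less than $e^{-\ell^2}$.
\end{proof}

\subsection{Analysis of Walk}
\begin{proof}[Proof of Theorem~\ref{walk}]
\emph{Cost.} Almost surely $DF(z_i)$ is invertible for all $i$. Indeed, inductively $\det DF(\psi_i(t))$ is a polynomial in $t$ that does not vanish at $0$. So we can evaluate $\Xi=\beta^{-1}\det(DF)\,DF^{-1}\be$ on power series based at $z_i$, modulo $t^{p+1}$, with $O(Np^2)$ operations. Then $p$ Picard iterations give $a_1(z_i),\dots,a_p(z_i)$. Comparing $\Gamma$ with a given number requires only powers. The roots in step (3) have modulus at most $2^{4p}$, so they are found with $p^{O(1)}$ operations. This proves the cost bound. From now on let $(\rho,L)$ be admissible.

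\emph{The discs stay near the curve.} We have $\nm{\psi_i(t)-z_i}\leq\delta$ for $|t|\leq8$. The flow preserves $F^\perp$, so $F^\perp(\psi_i(t))-F^\perp(z_i)$ vanishes to order $p+1$ at $0$. By (A1) and the Schwarz lemma, it has norm at most $2^{L-p}$ for $|t|\leq4$. Summing over the steps gives
\begin{equation}\label{near}
\nm{F^\perp(\psi_i(t))}\leq2^{2L-p}\qquad(|t|\leq4).
\end{equation}
This uses only (A1).

\emph{The walk leaves the ball.} All vertices lie in the ball of radius $2\rho$. By (A2) and \eqref{near}, the flow from a vertex has speed at most $2^L$ while it stays within $\delta$ of that vertex. So it exists, and stays within $\delta$, for complex times of modulus less than $\delta2^{-L}$. Cauchy's estimate gives $\delta\Gamma(z_i)\leq2^L$.

Put $X_i=\log(\delta\Gamma(z_i))$, frozen when the walk stops. Then $X_i\leq L$, and $X_0\geq0$ by \eqref{field}. Since $\log\Gamma$ is plurisubharmonic, $X_i$ is a submartingale. The maximal inequality for the nonnegative supermartingale $L-X_i$ shows that the walk stops because of $\Gamma$ with probability at most $2L^{-3}$.

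Let $k$ attain the maximum in $\Gamma(z_i)$. Call step $i$ \emph{long} if $k<128$, and \emph{short} otherwise. Expectations in the next two displays are conditional on the past. We have
\[
\E\nm{z_{i+1}}^2-\nm{z_i}^2=\sum_{k'=1}^p\nm{a_{k'}(z_i)}^2h_i^{2k'},
\]
and this is at least $c\delta^2$ for a long step. So the expected number of long steps is $O(L^2)$.

For a short step put $g(t)=a_{k-1}(\psi_i(t))/(\delta\Gamma(z_i)^{k-1})$. By \eqref{ak}, $\nm{g'(0)}=kh_i\Gamma(z_i)\geq4$. By the definition of $\Gamma$, $\log^+\nm{g(\zeta_i)}\leq p\,(X_{i+1}-X_i)^+$. The function $\log^+\nm g$ is subharmonic and nonnegative, so on $|t|=1/2$ it is at most three times its mean on the unit circle. Cauchy's estimate gives
\[
4\leq\nm{g'(0)}\leq2\exp\big(3p\,\E(X_{i+1}-X_i)^+\big).
\]
Thus $\E(X_{i+1}-X_i)^+\geq c/p$. The submartingale $\exp(X_i/L^4)$ is at most $e$, and it is at least $1/2$ until the walk stops. Since $e^x\geq1+x+(x^+)^2/2$, it gains at least $cL^{-8}p^{-2}=cL^{-18}$ in expectation at each short step. So the expected number of short steps is $O(L^{18})$. By Markov's inequality, the walk ends with $\nm{z_i}>\rho$ outside probability $O(L^{-3})$.

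\emph{The walk meets a zero.} Let $\sigma$ be the first index $i$ at which one of four things happens: $|\phi(z_i)|>3|\phi(0)|$; $|\phi(z_i)|<2^{-L}$; the walk stops; or $\phi_i$ has a zero with $|t|\leq2$. For $i<\sigma$ the function $\log_2(2^L/|\phi_i|)$ is harmonic and nonnegative on $|t|\leq2$, and at most $2L$ at $0$. By Harnack's inequality it is at most $6L$ on the unit circle. So $Y_i=\log_2|\phi(z_i)/\phi(0)|$, stopped at $\sigma$, is a martingale bounded below by $-6L$.

Let $\pi_0$ be the probability that $|\phi(z_\sigma)|\leq3|\phi(0)|$. Then $0=\E Y_\sigma\geq(1-\pi_0)-6L\pi_0$, so $\pi_0\geq1/(6L+1)$. On that event the run is degenerate, or it stops inside the ball, or $\phi_\sigma$ has a zero. By (A3), with probability at least
\[
1/(6L+1)-2L^{-2}-O(L^{-3})\geq1/(7L)
\]
some $\phi_i$ has a zero $t_*$ with $|t_*|\leq2$ and $|\phi_i'(t_*)|\geq2^{-L}$.

\emph{The zero gives a good candidate.} Put $z'=\psi_i(t_*)$. By \eqref{near}, $\nm{F(z')}\leq2^{2L-p}$. The map $\psi_i'-h_i\,\Xi\circ\psi_i$ vanishes to order $p$ at $0$. By (A2) it has norm at most $\delta+h_i2^L$ for $|t|\leq4$. Also $h_i\leq2^{L^4+L}$, and $\nm{D\phi}\leq2^{2L}$ on the ball of radius $3\rho$. The Schwarz lemma and \eqref{field} give
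\[
\big|\phi_i'(t_*)-h_i\beta^{-1}\det DF(z')\big|\leq2^{L^4+5L-p}\leq2^{-L-1}.
\]
So $|\det DF(z')|\geq2^{-L^4-2L-1}\beta$, and (A2) gives $\nm{DF(z')^{-1}}\leq2^{2L^4}$. By Cauchy's estimate, $\nm{D^2F}\leq2^{4L}$ on the ball of radius $3\rho$. Kantorovich's theorem yields a zero $z^*$ of $F$ within $2^{-p/2}$ of $z'$, with $\nm{DF(z^*)^{-1}}\leq2^{3L^4}$.

Since $|\phi_i|\leq2^L$ for $|t|\leq8$, the polynomial of step (3) passes the test on its coefficients. It differs from $\phi_i$ by at most $2^{L+1-p}$ for $|t|\leq3$. On the circle $|t-t_*|=2^{-p/2}$ we have $|\phi_i|\geq2^{-L-p/2}-2^{L-p}$, which is larger. By Rouch\'e's theorem the polynomial has a root inside this circle. The corresponding candidate is within $2^{-p/4}$ of $z^*$.
\end{proof}

\subsection{Analysis of Certify}
\begin{proof}[Proof of Proposition~\ref{certify}]
The cost is clear. Suppose that $y$ is accepted, and scale $\cF$ to norm one. Then $\kappa\geq1/d$, and $\nm{D^2\cF}\leq Cd^2$ within distance $1/d$ of $y$. For small $c_*$, Kantorovich's theorem on $y+y^\perp$ gives a zero $\zeta$ within $2c_*/(d^3\kappa)\leq1/10$ of $y$, with $\nm{(D\cF(\zeta)|_{y^\perp})^{-1}}\leq2\kappa$. Since $\zeta$ spans the kernel of $D\cF(\zeta)$, the same bound holds on $\zeta^\perp$. Normalizing $\zeta$ changes it by a bounded factor. By the projective $\gamma$-theorem, $y$ is an approximate zero with associated zero $\zeta$. The condition on the first $n$ coordinates excludes $\zeta=[0:1]$.

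Now let $(\rho,L)$ be admissible, and let $z$ be a good candidate with zero $z^*$. The errors of Newton's method satisfy $\varepsilon_{i+1}\leq2^{4L^4}\varepsilon_i^2$, so the final error is at most $2^{-Np}$. Put $x^*=x_*+z^*$ and $f^\circ(x^*)=\lambda^*x^*$. By (A4), $2^{-nL}\leq|\lambda^*|\leq\nm{x^*}^{d-1}\leq2^{O(NL)}$. So for a suitable root $\eta$ of $\eta^{d-1}=\lambda^*$, the point $y$ is within $2^{-Np/2}$ of $y^*=(x^*,\eta)/\nm{(x^*,\eta)}$. Since $|\eta|\leq\nm{x^*}$, the first condition for acceptance holds.

On $x_*^\perp\times\C$, the derivative of $\cF$ at $(x^*,\eta)$ is
\[
(h,\dot\eta)\mapsto(Df^\circ(x^*)-\lambda^*I)h-(d-1)\eta^{d-2}\dot\eta\,x^* .
\]
By \eqref{DF}, applying $P_{z^*}$ leaves $DF(z^*)h/\nm f$. This determines $h$, and then the component along $x_*$ determines $\dot\eta$. As $|\eta|^{d-2}\geq2^{-nL}$, the inverse has norm $2^{O(NL^4)}$. The same bound holds on the orthogonal complement of the kernel. By homogeneity it holds at $y^*$, and by continuity at $y$. So $\kappa\leq2^{O(NL^4)}$, while $\nm{\cF(y)}\leq d\,\nm\cF\,2^{-Np/2}$. Since $p=L^5$, the second condition holds too.
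\end{proof}

\subsection{Admissibility of the levels}
\begin{proof}[Proof of Proposition~\ref{levels}]
We first treat (A4) and (D2), for both kinds of levels. For (A3) it suffices that (D1) and (D2) each have probability at most $L^{-2}$, given $f$ and $x_*$. We bound their probabilities over all the randomness. Markov's inequality then costs a factor $L^2$.

\emph{Condition (A4).} Put $\varepsilon=2^{-nL}$. The map $f^\circ$ is $d$-Lipschitz on the unit ball. Up to phase, the sphere has a net of mesh $\varepsilon/d$ with $(Cd/\varepsilon)^{2n-2}$ points. At a fixed unit vector, $\nm{f^\circ(x)}^2$ has the beta distribution with parameters $n$ and $N-n$. So it is at most $4\varepsilon^2$ with probability at most $(4N\varepsilon^2)^n$. Hence (A4) fails with probability at most $(CdN)^{2n}\varepsilon^2\leq2^{-L}$.

\emph{The event (D2).} Use \eqref{smooth}, and put $\sigma^2=n^{-5}$. Condition on everything except the coefficient of $\ip X{x_*}^d$ in the projection of $g$ to $x_*^\perp$. Then $F-F(0)$ is fixed, and $F(0)$ is Gaussian with covariance $\sigma^2I$. Condition also on $\be$, and write $F(0)=u\be$. Now $F^\perp$ and the walk are fixed, and $\phi$ is $u$ plus a fixed function.

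The density of $u$ is proportional to $|u^{n-2}|^2e^{-|u-u_0|^2/\sigma^2}$ for some $u_0$. It is at most $1/(\pi\sigma^2)$, because every polynomial $h$ satisfies the reproducing kernel inequality
\[
|h(u)|^2e^{-|u-u_0|^2/\sigma^2}\leq\frac1{\pi\sigma^2}\int_\C|h(u')|^2e^{-|u'-u_0|^2/\sigma^2}du' .
\]
For each vertex, $|\phi(z_i)|<2^{-L}$ confines $u$ to a set of area $\pi4^{-L}$. For each disc, the second alternative in (D2) confines $u$ to the image of $\{|t|\leq2:|\phi_i'(t)|<2^{-L}\}$ under the fixed polynomial $u-\phi_i$. This image has area at most $4\pi4^{-L}$. So (D2) has probability at most $CL^{22}n^54^{-L}\leq2^{-L}$.

\emph{Global levels.} Here $2^q\leq(1+\rho^2)^d\leq e^q$ and $d^{-1/2}\leq\rho\leq2^q$. By Markov's inequality and Lemma~\ref{gauss}(3), outside probability $2^{-q/3}$ we have
\[
\nm f\leq2^q,\qquad\nm{DF(0)^{-1}}\leq2^q,\qquad\nm{F(0)}^2\leq2^{q/2}.
\]
For $\nm z\leq4\rho$ we have $\nm{x_*+z}^{2d}\leq e^{16q}$. So $\nm F$ and $\nm{DF}$ are at most $e^{Cq}$ there, and $\nm{\adj DF}\leq e^{Cnq}$. Also $\beta\geq2^{-nq}$. Since $L=nq^2$, (A1) and (A2) hold.

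Condition on $f(x_*)$, on the projection of $f$ to $\be^\perp$, and on the $\zeta_i$. By Lemma~\ref{independent} this fixes the walk. At a vertex with $\nm z>\rho$, the value $\phi(z)$ is Gaussian with variance $(1+\nm z^2)^d-1\geq2^q-1$. So (D1), together with $\nm{F(0)}^2\leq2^{q/2}$, has probability $O(2^{-q/2})$. After multiplication by $L^2$, all the exceptional probabilities add up to at most $2^{-q/5}$.

\emph{Local levels.} Outside probability $O(e^{-\ell^2})$, the event $\cG$ of Section~\ref{sec:curve} holds. It gives (A1) and $3|\phi(0)|\leq\ell^7/n$. Proposition~\ref{curve}(1) with $k=9K^2$ gives (A2), because $L=K^3$ and $K\geq\ell^{A/4}$.

It remains to treat (D1). A single vertex would not give a strong enough tail bound, so we use $T$ vertices at different scales. For $1\leq i\leq T$ put
\[
k_i'=K\ell^{(10T+4)i}\leq K^2,\qquad\rho_i=\sqrt{k_i'/n}\leq\rho .
\]
Let $\cU_i$ be the family of Proposition~\ref{curve}(2) for $\rho_i$ and $a=5T$. The sums $U_1+\dots+U_{i-1}$ with $U_{i'}\in\cU_{i'}$ have dimension at most $k_i'$, and there are at most $e^{CT\ell^3}\leq e^{\ell^2k_i'}$ of them. Apply Proposition~\ref{curve}(3) to these sums, at radius $\rho_i$. Let $\cG''$ be the event that $\cG$ and all these conclusions hold. It has probability $1-O(e^{-\ell^2})$.

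Suppose that the walk leaves the ball of radius $\rho$. Let $z^{(i)}$ be its first vertex of norm at least $\rho_i/2$, and put $w_i=P_Wz^{(i)}$. Steps have length at most $\delta\leq\rho_1/2$, so on $\cG''$ we have $z^{(i)}\in Z_{\rho_i}$ by \eqref{near}. There are $w_i'\in U_i\in\cU_i$ with $\nm{w_i-w_i'}\leq\rho_i\ell^{-5T}$, and
\[
\dist\big(w_i',\operatorname{span}(w_1',\dots,w_{i-1}')\big)\geq\rho_i\ell^{-4}/2 .
\]
So the exterior product of the $w_i'/\rho_i$ has norm at least $(2\ell^4)^{-T}$. That of the $w_i/\rho_i$ differs from it by at most $T2^T\ell^{-5T}$. Thus, on $\cG''$, the heights $H_i=\dist(w_i,\operatorname{span}(w_1,\dots,w_{i-1}))$ satisfy
\begin{equation}\label{heights}
H_1\cdots H_T\geq\ell^{-5T}\rho_1\cdots\rho_T\geq\ell^{-5T}(K/n)^{T/2}.
\end{equation}

Now condition only on $\cT$, on the projection of $f$ to $\be^\perp$, and on the $\zeta_i$. By Lemma~\ref{independent} this fixes the walk, and so it decides whether the walk leaves the ball and satisfies \eqref{heights}. Assume that it does. The terms of $\ip f\be$ of degree at least two in $W$ are still standard Gaussian. Let $v_1,\dots,v_T\in W$ be the Gram--Schmidt basis of $w_1,\dots,w_T$. The forms $\ip X{v_i}^2\ip X{x_*}^{d-2}$ are orthogonal and have norm at most one. The $i$th one vanishes at $x_*+z^{(i')}$ for $i'<i$, and has modulus $H_i^2$ at $x_*+z^{(i)}$. Expose all other coefficients first, and then the coefficients of these forms one after the other. This gives
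\[
\Prob\big\{|\phi(z^{(i)})|\leq\ell^7/n\text{ for all }i\big\}\leq\prod_{i=1}^T\frac{(\ell^7/n)^2}{H_i^4}\leq\Big(\frac{\ell^{17}}K\Big)^{2T}\leq K^{-T}.
\]
So (D1) and $\cG''$ occur together with probability at most $K^{-T}$. Since $L^2=K^6$, the level fails to be admissible with probability at most
\[
K^{6-T}+O(e^{-\ell^2})+2L^22^{-L}\leq2K^{6-T}.
\]
The last inequality uses $K\leq2^\ell$.
\end{proof}

\end{document}
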